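# Guarding Any Optimizer: The Exact Trade-off between Data and Optimizer Calls in Offline Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarded offline reinforcement learning (RL) fits a simulator to logged data, adds a *guardian* that penalizes out-of-distribution (OOD) state-action pairs, and passes both to an off-the-shelf constrained optimizer. The hope is that any feasible answer is safe, while the safe policies covered by the data stay feasible. We determine how much data this requires for a general finite model class $\mathcal M$.

A guardian trained once needs $\Omega(|\mathcal M|)$ samples in the worst case, exponentially more than offline RL itself needs. This holds with two actions, known transitions and full support, and it extends to shields and KL constraints. If the guardian is updated against the optimizer's simulated rollouts, about $|\mathcal M|^{1/(k+1)}$ samples make all but $k$ of the optimizer's answers safe. This exponent is optimal for every $k$: with $|\mathcal M|^a$ samples, $1/a\notin\mathbb N$, and $T$ optimizer calls, the minimax constraint violation tends to $\min\{1,\lfloor 1/a\rfloor/T\}$.

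With $O(\log|\mathcal M|/\varepsilon)$ calls, the method attains the minimax sample complexity of offline RL under single-policy coverage. Given an approximate sampler of the data distribution, a guardian with the same exponents can be evaluated by two calls to a model-fitting oracle.

## 1 Introduction

RL for medical treatment must work from existing records and must respect safety constraints [1]. A learned simulator makes standard optimizers such as CPO [2] available, but an optimizer may exploit the simulator's errors. Yan et al. [3] proposed a modular remedy, Offline Guarded Safe RL (OGSRL). They learn a guardian from the logged state-action pairs, add its output as a cost constraint, and call any constrained optimizer once. Their error bound applies to every feasible policy. It relies on kernel density estimation, so its sample size is exponential in the dimension.

Related methods assume that the penalty bounds the model error pointwise [4, 5, 6], including the recent generative guardians of Tumay et al. [7]. Pessimism over a confidence set avoids this assumption and depends on the class only through $\log|\mathcal M|$ [8, 9], but it replaces the optimizer by a max-min problem over policies and models. Tractable methods under single-policy coverage prescribe their own policy updates and make assumptions on value or weight classes [10, 11, 12]. Dann et al. [13] train the simulator against an adversarial policy, using either real transitions from that policy or coverage of all policies considered.

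We ask whether the modular design can match pessimism: can one simulator and one extra constraint make an *arbitrary* optimizer safe without extra data?

**Contributions.**

1. We construct an adaptive guardian under which at most $k$ answers of any optimizer are unsafe. Its sample size is $|\mathcal M|^{1/(k+1)}$ times a polynomial in $\log|\mathcal M|$ and the other parameters (Theorem 1).
2. We prove a matching lower bound for a broad family of constraints (Theorem 3), which gives the exact asymptotic trade-off (Corollary 2). In particular, no improvement in OOD detection removes the exponential sample requirement of a single-call scheme.
3. We give an oracle-efficient guardian that hides each query among synthetic *decoys* (Theorem 2). Both guardians reach the minimax rate, with no assumption on smoothness, on the action space, or on how the optimizer works (Corollary 1).

## 2 Problem Statement

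**Modeling treatment as a constrained MDP.** States and actions lie in standard Borel spaces, and $x=(s,a)$. The state may contain the time step. A model $M$ assigns to each $x$ a law $M(\cdot\mid x)$ of the outcome $y$, which consists of the next state, the reward and the costs. The initial law $\rho_0$ is known.

A policy $\pi$ may be randomized and history-dependent. It induces a law $P^\pi_M$ on trajectories $\tau=(x_1,y_1,\dots,x_H,y_H)$. The total reward $r(\tau)$ and the total costs $c_1(\tau),\dots,c_\ell(\tau)$ lie in $[0,1]$, and $V^\pi_{\diamond,M}:=\mathbb E^\pi_M[\diamond(\tau)]$.

The true model $M^\star$ belongs to a known finite class $\mathcal M$. The dataset consists of $N$ independent pairs with $x_i\sim\mu$ and $y_i\sim M^\star(\cdot\mid x_i)$, where $\mu$ is unknown. We write $\mu(g)=\int g\,d\mu$ and $d_{\mathsf H}^2(P,Q)=1-\int\sqrt{dP\,dQ}$. A policy is *$C$-covered* if
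$$\frac1H\sum_{h=1}^H P^\pi_{M^\star}(x_h\in\cdot)\le C\mu .$$
Let $\Pi_C$ be the set of $C$-covered policies with $V^\pi_{c_j,M^\star}\le\bar c_j$ for all $j$. We assume $\Pi_C\neq\emptyset$.

**Example scenario.** Suppose that one rare physiological state is harmful and that no recorded patient reached it, although it is as typical as the recorded states. An optimizer may steer every patient there along paths that each look ordinary. The danger is visible only across patients. Section 4 turns this example into a lower bound.

**Goal.** An optimizer $\mathsf{ConOpt}$ is *admissible* if it returns a feasible policy whenever one exists. It may otherwise be arbitrary, and it may even know $M^\star$. We seek constraints that admit all of $\Pi_C$ and make the answers of every admissible optimizer safe in the true model.

## 3 Method

Fix $\varepsilon,\delta\in(0,1)$ and $C\ge1$, and put
$$L:=\ln\frac{2|\mathcal M|}{\delta},\qquad N_0:=\frac{48HCL}{\varepsilon^2},\qquad \theta:=\frac{\varepsilon}{HC}.$$
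The simulator $\widehat M$ is a maximum likelihood model. The confidence set $\mathcal V\subseteq\mathcal M$ contains the models whose log-likelihood is within $L$ of the maximum.

A *guardian* is a function $g$ from state-action pairs to $[0,1]$, read as the probability of raising an alarm. The OOD cost is the probability of at least one alarm in a simulated episode:
$$O_g(\pi):=\mathbb E^\pi_{\widehat M}[A_g(\tau)],\qquad A_g(\tau):=1-\prod_{h=1}^H\bigl(1-g(x_h)\bigr).$$
For binary $g$, bounding $O_g$ is the joint chance constraint of [3]. It is an ordinary cumulative cost once the running product is added to the state. The guarded problem is
$$\max_\pi\ V^\pi_{r,\widehat M}\quad\text{s.t.}\quad O_g(\pi)\le2\varepsilon,\qquad V^\pi_{c_j,\widehat M}\le\bar c_j+\varepsilon\quad\forall j. \tag{$\mathsf P_g$}$$

> **Algorithm 1: Adaptive guarded safe RL**
> 1. Compute $\widehat M$ and $\mathcal V$ from the dataset.
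> 2. For $t=1,\dots,T$, build $g_t$ from the simulated behavior of $\pi_1,\dots,\pi_{t-1}$, and set $\pi_t\leftarrow\mathsf{ConOpt}(\mathsf P_{g_t})$.
> 3. Return the mixture $\bar\pi$, which draws $t$ uniformly for each patient and follows $\pi_t$.

The loop uses no new real data.

### 3.1 Constructing Adaptive Guardians

For $M\in\mathcal V$, define
$$f_M(x):=d_{\mathsf H}^2\bigl(M(\cdot\mid x),\widehat M(\cdot\mid x)\bigr),\qquad u_M(x):=\min\{1,f_M(x)/\varepsilon\}.$$
The unknown function $u_{M^\star}$ would be an ideal guardian. Both constructions concentrate on the models under which the earlier answers would have been unreliable.

**Definition 1 (Reweighted guardian).** The parameters are $B>1$ and $\Gamma,\eta>0$. Start from $W_1\equiv1$ on $\mathcal V$, let $w_t$ be $W_t$ normalized to sum to one, and set
$$g_t:=\min\Bigl\{1,\ \Gamma\sum_{M\in\mathcal V}w_t(M)\,u_M\Bigr\}.$$
Call a trajectory *quiet* in round $t$ if $\sum_h g_t(x_h)<1$. After receiving $\pi_t$, set
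$$p_t(M):=\mathbb E^{\pi_t}_{\widehat M}\bigl[A_{u_M}(\tau)\,\mathbb I\{\tau\text{ is quiet}\}\bigr],\qquad W_{t+1}(M):=W_t(M)\,B^{\min\{1,\,p_t(M)/\eta\}}.$$

This guardian enumerates $\mathcal V$. The second one does not, but it needs a distribution $\lambda$ on state-action pairs from which it can sample.

A *marked point* is a pair $z=(x,\xi)$ with $\xi\in[0,1]$. Marks are always drawn independently and uniformly. A model $M$ *flags* $z$ if $\xi<u_M(x)$, and it flags a marked trajectory if it flags one of its steps. For a list $X$ of marked trajectories and a finite set $S$ of marked points, define
$$\Psi(X,S):=\max_{M\in\mathcal V}\Bigl(\#\{\tau\in X: M\text{ flags }\tau\}+\#\{z\in S: M\text{ flags }z\}\Bigr).$$
Computing $\Psi$ is an empirical optimization problem over models and involves no planning. We call it the *fitting oracle*.

**Definition 2 (Decoy guardian).** The parameter is $n>0$. Let $X_{t-1}$ contain one marked rollout in $\widehat M$ from each of $\pi_1,\dots,\pi_{t-1}$, stored when that policy was returned. To test $x$, give it a fresh mark $\xi$ and draw a fresh set $S$ of $\mathrm{Poisson}(n)$ marked decoys from $\lambda$. Raise an alarm if
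$$\Psi\bigl(X_{t-1},S\cup\{(x,\xi)\}\bigr)>\Psi(X_{t-1},S).$$
Let $g_t(x)$ be the probability of this alarm.

### 3.2 Guarantees for an Arbitrary Optimizer

Define the simulation error $\Delta(\pi):=\mathrm{TV}(P^\pi_{M^\star},P^\pi_{\widehat M})$. It bounds the difference between the true and simulated values of the reward and of every cost.

**Theorem 1.** *Run Algorithm 1 with the reweighted guardian. In each case below, the following holds with probability at least $1-\delta$ over the data, simultaneously for all admissible optimizers. Every $\pi\in\Pi_C$ has $\Delta(\pi)\le\varepsilon$ and is feasible in every round. Moreover:*

*(a) Let $k\ge0$ be an integer, $B=(\mathrm e|\mathcal M|)^{1/(k+1)}$, $\Gamma=4TB$ and $\eta=\varepsilon$. If $N\ge TBN_0$, then*
$$\#\{t:\Delta(\pi_t)>12\varepsilon\}\le k .$$

*(b) Let $B=\mathrm e$, $\Gamma=2$ and $\eta=1$. If $N\ge N_0$ and $T\ge\ln|\mathcal M|/\varepsilon$, then $\frac1T\sum_t\Delta(\pi_t)\le18\varepsilon$.*

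The proof is in Appendix B. The sample size is used only for the claims about $\Pi_C$. The bounds on $\Delta(\pi_t)$ hold for every $N$, provided the answers satisfy the OOD constraint.

**Theorem 2.** *Let $k\ge0$ be an integer and $R:=5(|\mathcal M|/\varepsilon)^{1/(k+1)}$. Suppose that $N\ge RN_0$ and $d_{\mathsf H}^2(\lambda,\mu)\le\theta/(16R)$. Run Algorithm 1 with the decoy guardian and $n=3(k+1)/\theta$. With probability at least $1-\delta$ over the data, every $\pi\in\Pi_C$ has $\Delta(\pi)\le\varepsilon$ and is feasible in every round, and every admissible optimizer satisfies the following over the randomness of the loop:*

*(a) $\mathbb E\bigl[\frac1T\sum_t\Delta(\pi_t)\bigr]\le k/T+3\sqrt{\varepsilon k/T}+12\varepsilon$.*

*(b) If $T\ge(k+2\ln(1/\delta))/\varepsilon$, then $\frac1T\sum_t\Delta(\pi_t)\le33\varepsilon$ with probability at least $1-2\delta$.*

The proof is in Appendix C. Taking $k=\lfloor\ln(|\mathcal M|/\varepsilon)\rfloor$ gives $R<14$. The sample size, the number of optimizer calls and the expected size of each oracle input are then polynomial in $\log|\mathcal M|$.

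If $\mu$ lies in a known finite family $\mathcal G$, maximum likelihood supplies a suitable $\lambda$ from $O(RHC\ln(|\mathcal G|/\delta)/\varepsilon)$ samples, by the argument of Lemma 2. Appendix C also treats samplers that merely dominate $\mu$.

**Connections to constraint learning and abstention.** The closest earlier algorithm is that of Kim et al. [14]. They alternate constrained RL with no-regret learning over a convex class of constraints, and show that some iterate is as safe as the expert up to the average regret. Multiplicative weights against a planner goes back at least to [15]. The exponent $1/(k+1)$ also appears in the trade-off between mistakes and abstentions in online classification [16], where the learner receives labels as it goes.

Abstaining by maximizing disagreement over a version space comes from [17, 18], and [18] also tests a query by inserting it into a batch. Those papers are given the test sample in advance, whereas our optimizer moves after seeing the guardian. Poisson sets of synthetic points were used for oracle-efficient online learning in [19], against adversaries with bounded density. Our optimizer is subject to no such restriction.

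### 3.3 Safety and Sub-optimality at the Minimax Rate

**Corollary 1.** *In the setting of Theorem 1(b), with probability at least $1-\delta$,*
$$V^{\bar\pi}_{c_j,M^\star}\le\bar c_j+19\varepsilon\quad\text{for all }j.$$
*On the same event, if $\pi^\star\in\Pi_C$ and $V^{\pi_t}_{r,\widehat M}\ge V^{\pi^\star}_{r,\widehat M}-\varepsilon_{\mathsf r}$ for all $t$, then*
$$V^{\bar\pi}_{r,M^\star}\ge V^{\pi^\star}_{r,M^\star}-\varepsilon_{\mathsf r}-19\varepsilon .$$
*In the setting of Theorem 2(b), the same bounds hold with $34\varepsilon$ and probability $1-3\delta$. In the setting of Theorem 1(a), they hold with $13\varepsilon$ for all but $k$ of the individual policies $\pi_t$.*

Since $\pi^\star$ is always feasible, the reward condition holds for any $\varepsilon_{\mathsf r}$-optimal solver over any policy class containing $\pi^\star$. Lowering each threshold by $19\varepsilon$ gives exact safety, with comparators that have this margin. The sample size $N_0$ is optimal up to a constant for fixed $\delta$ (Proposition 1).

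**Practical significance.** The corollary also gives the support guarantee sought in [3], under the true dynamics. Suppose the support of $\mu$ belongs to a finite family $\mathfrak U$, such as polynomial sublevel sets with finite-precision coefficients. Append the bit $\mathbb I\{x\notin U\}$ to the outcome and use the class $\mathcal M\times\mathfrak U$. The observed bit is always zero, and leaving the support becomes a cost with threshold zero. The mixture then stays in the true support with probability at least $1-19\varepsilon$, and the sample size depends on $\mathfrak U$ only through $\log|\mathfrak U|$.

## 4 Lower Bounds

We now take one cost $c$ with threshold zero and allow much more than guardians.

**Definition 3 (Schemes).** A constraint $F(\pi)\le b$ is *patient-wise* if
$$F(\pi)=\mathbb E_{s\sim\rho_0}\,G\bigl(s,P^\pi_{M'}(\cdot\mid s_1=s)\bigr)$$
for some model $M'$ and some real function $G$ that is convex in its second argument. It is *linear* if $F(\pi)$ is the expectation of a function of $\tau$ under $P^\pi_{M'}$.

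A *$(T,J)$-scheme* knows $\mathcal M$, sees the data, and makes $T$ optimizer calls with at most $J$ patient-wise constraints each. It outputs a mixture $\bar\pi=\sum_t\omega_t\pi_t$ of the answers. All its choices, including the weights, may be adaptive and randomized. It is *$C$-complete* if, for every true model and admissible optimizer, with probability at least $1-\delta$ every policy in $\Pi_C$ satisfies every submitted constraint.

Expected costs, chance constraints and bounds on the probability that a history-dependent shield intervenes are linear. A bound on the trajectory KL divergence from the clinician is patient-wise. Completeness stops a scheme from solving the problem itself and admitting only its own answer. Under the hypotheses of Theorem 1 or 2, Algorithm 1 is a $C$-complete $(T,2)$-scheme with linear constraints.

**Theorem 3.** *Let $1\le k\le T$, $K=2^p\ge2k$ and $C\ge2$. There is a class with $|\mathcal M|\le(K+1)^k$, horizon $H=p+1$, two actions, known deterministic transitions, zero reward and known uniform $\mu$, with the following property. For every $(T,J)$-scheme of either type below, some true model and some admissible optimizer give*
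$$\mathbb E\,V^{\bar\pi}_{c,M^\star}\ \ge\ \frac kT\Bigl(\gamma-\frac{NT}{HK}\Bigr),$$
*where*

*(a) $\gamma=(1-\delta)/(J+1)$ if the scheme is $2$-complete;*

*(b) $\gamma=1-\delta-JT/C$ if it is $C$-complete and its constraints are linear.*

The proof is in Appendix D. The optimizer there sees only the constraints, and its answers are exactly optimal because the reward vanishes.

For $T=k=1$ and $J=2$, the theorem covers the architecture of [3]. Unless $N=\Omega(|\mathcal M|)$, such a scheme either excludes a safe $2$-covered policy with constant probability or incurs constant cost. The harmful set in this case is a single vertex of the cube, which one threshold neuron can represent.

**Corollary 2 (Exact trade-off).** *Fix $T$ and $a>0$ with $1/a\notin\mathbb N$. Let $N=\lceil m^a\rceil$, $\delta=1/m$ and $C=\lceil\log_2m\rceil$. Consider all problems with $|\mathcal M|\le m$ and $H\le C+1$, and all admissible optimizers. As $m\to\infty$, the best worst-case expected cost attainable by $C$-complete $(T,2)$-schemes with linear constraints converges to*
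$$\min\Bigl\{1,\ \frac{\lfloor1/a\rfloor}{T}\Bigr\}.$$

The number of calls in Theorem 1(b) is also nearly optimal. In Theorem 3(a), take $J=2$, $\delta\le1/4$, $K\in[8NT,16NT)$ and $k=\min\{T,\lfloor\ln m/\ln(16NT)\rfloor\}$. The cost is at least $k/(8T)$. Guaranteeing cost $\varepsilon<1/8$ on classes of size at most $m$ therefore requires
$$T\ge\frac1{8\varepsilon}\Bigl\lfloor\frac{\ln m}{\ln(16NT)}\Bigr\rfloor .$$

For completeness, we record the standard statistical lower bound (compare [20]).

**Proposition 1.** *Let $C\ge2$, $\varepsilon\le1/8$ and $d,H\ge1$. There is an unconstrained problem with $|\mathcal M|=2^d$ and a $C$-covered optimal policy on which every offline algorithm with $N\le HCd/(256\varepsilon^2)$ has worst-case expected sub-optimality at least $\varepsilon$.*

**Practical significance.** The data in Theorem 3 are uniform, so a perfect density estimator finds nothing to reject. What helps is updating the guardian against the optimizer and spreading patients over the resulting answers. A generative model of the data remains useful as a source of decoys.

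## 5 Conclusion

We determined how much data a guardian needs to make an arbitrary optimizer safe while admitting every safe covered policy. A single call requires a sample size linear in the size of the model class. Tolerating $k$ unsafe answers lowers the exponent to exactly $1/(k+1)$. With $O(\log|\mathcal M|/\varepsilon)$ calls, the modular design matches the best worst-case sample complexity of any offline algorithm.

## Appendix A: Preliminary Lemmas

For every guardian $g$ and trajectory $\tau$,
$$A_g(\tau)\le\min\Bigl\{1,\sum_hg(x_h)\Bigr\}\le2A_g(\tau). \tag{1}$$
The first inequality is a union bound. The second follows from $\prod_h(1-g(x_h))\le\mathrm e^{-\sum_hg(x_h)}$ and $1-\mathrm e^{-v}\ge\frac12\min\{1,v\}$.

Lemmas 1 and 2 are standard (see [21, Ch. V] and [8]). We prove them to fix the constants.

**Lemma 1.** *Let $P,Q$ be laws of $(z_1,y_1,\dots,z_H,y_H)$ under which each $z_h$ has the same conditional law given the past. Let $d_h$ be the squared Hellinger distance between the two conditional laws of $y_h$ given the past and $z_h$. Then $\mathrm{TV}(P,Q)^2\le8\,\mathbb E_P\sum_hd_h$.*

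*Proof.* Let $\zeta_h$ be the square root of the conditional likelihood ratio of $Q$ to $P$ at $y_h$. Under $P$, given the past and $z_h$, we have $\mathbb E\zeta_h=1-d_h$ and $\mathbb E\zeta_h^2\le1$.

Put $\psi(v)=(1-v)_+^2$. For $v\in[0,1]$,
$$\mathbb E\,\psi(v\zeta_h)\le1-2v(1-d_h)+v^2\le\psi(v)+2d_h .$$
For $v>1$, the bound $\mathbb E\,\psi(v\zeta_h)\le\psi(v)+2d_h$ follows from $\psi(v\zeta_h)\le\psi(\zeta_h)$.

Iterating, $Y=\prod_h\zeta_h$ satisfies $\mathbb E_P\psi(Y)\le2\,\mathbb E_P\sum_hd_h$. Finally,
$$\mathrm{TV}(P,Q)=\mathbb E_P(1-Y^2)_+\le2\,\mathbb E_P(1-Y)_+\le2\sqrt{\mathbb E_P\psi(Y)}.\qquad\square$$

**Lemma 2.** *With probability at least $1-\delta$, we have $M^\star\in\mathcal V$ and $\mu(f_M)\le6L/N$ for all $M\in\mathcal V$.*

*Proof.* Let $\Lambda_M$ be the likelihood ratio of $M$ to $M^\star$ on the dataset. Put $h_M=\int d_{\mathsf H}^2(M(\cdot\mid x),M^\star(\cdot\mid x))\,d\mu(x)$. Then $\mathbb E\Lambda_M\le1$ and $\mathbb E\sqrt{\Lambda_M}=(1-h_M)^N\le\mathrm e^{-Nh_M}$.

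By Markov's inequality and a union bound, with probability at least $1-\delta$, every $M$ satisfies $\Lambda_M\le\mathrm e^L$ and $\sqrt{\Lambda_M}\le\mathrm e^{L-Nh_M}$. The first bound gives $M^\star\in\mathcal V$. Every $M\in\mathcal V$ has $\Lambda_M\ge\mathrm e^{-L}$, so the second gives $h_M\le3L/(2N)$. The triangle inequality yields $\mu(f_M)\le2h_M+2h_{\widehat M}\le6L/N$. $\square$

The rest of Appendices A–C takes place on the event of Lemma 2.

**Lemma 3 (Covered policies are feasible).** *Let $N\ge RN_0$ with $R\ge1$. Then $\mu(u_M)\le\theta/(8R)$ for all $M\in\mathcal V$, and $\Delta(\pi)\le\varepsilon$ for all $\pi\in\Pi_C$. If $\mu(g)\le\theta$, every $\pi\in\Pi_C$ is feasible for $(\mathsf P_g)$.*

*Proof.* Lemma 2 gives $\mu(f_M)\le\varepsilon\theta/(8R)$, which proves the first claim. For $\pi\in\Pi_C$, Lemma 1 with $P=P^\pi_{M^\star}$ gives $\Delta(\pi)^2\le8HC\mu(f_{M^\star})\le\varepsilon^2$. Hence the simulated costs are at most $\bar c_j+\varepsilon$. By (1),
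$$O_g(\pi)\le\mathbb E^\pi_{M^\star}A_g+\varepsilon\le HC\mu(g)+\varepsilon\le2\varepsilon.\qquad\square$$

**Lemma 4 (The ideal guardian).** *Let $q(\pi):=O_{u_{M^\star}}(\pi)$. Every policy satisfies $\Delta(\pi)\le q(\pi)+\sqrt{8\varepsilon q(\pi)}$.*

*Proof.* Attach a mark $\xi_h$, hidden from the policy, to each $x_h$. Flags in this proof are those of $M^\star$. Let $P$ and $P^\star$ be the marked trajectory laws under $\widehat M$ and $M^\star$. Let $Q$ draw $y_h$ from $M^\star$ if none of the steps $1,\dots,h$ is flagged, and from $\widehat M$ otherwise.

Let $G$ be the event that no step is flagged. Then $P(G^c)=q(\pi)$, and $Q$ coincides with $P^\star$ on $G$. For every event $E$,
$$P(E)-P^\star(E)\le q(\pi)+P(E\cap G)-Q(E\cap G)\le q(\pi)+\mathrm{TV}(P,Q).$$

Apply Lemma 1 to $P$ and $Q$ with $z_h=(x_h,\xi_h)$. At an unflagged step, $u_{M^\star}(x_h)<1$ almost surely, so $f_{M^\star}(x_h)=\varepsilon u_{M^\star}(x_h)$. Therefore
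$$d_h\le\varepsilon\,u_{M^\star}(x_h)\,\mathbb I\{\text{no flag before step }h\}.$$
The $P$-expectation of the right side is $\varepsilon$ times the probability that the first flag occurs at step $h$. Summing over $h$ gives $\mathrm{TV}(P,Q)^2\le8\varepsilon q(\pi)$. $\square$

## Appendix B: Proof of Theorem 1

**Feasibility.** Apply Lemma 3 with $R=TB$ in case (a) and $R=1$ in case (b). For any weights, $\mu(g_t)\le\Gamma\theta/(8R)\le\theta$. Thus $\Pi_C$ is feasible in every round, and so is each $\pi_t$.

**Growth of the weights.** By (1) and the OOD constraint, under $P^{\pi_t}_{\widehat M}$,
$$\mathbb E\Bigl[\mathbb I\{\text{quiet}\}\sum_hg_t(x_h)\Bigr]+\Pr(\text{not quiet})=\mathbb E\min\Bigl\{1,\sum_hg_t(x_h)\Bigr\}\le4\varepsilon .$$
On a quiet trajectory, the truncation in $g_t$ is inactive. Hence $\sum_Mw_t(M)A_{u_M}(\tau)\le\Gamma^{-1}\sum_hg_t(x_h)$ there. It follows that
$$\sum_Mw_t(M)\,p_t(M)\le\frac{4\varepsilon}{\Gamma},\qquad q(\pi_t)\le p_t(M^\star)+4\varepsilon. \tag{2}$$

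Since $B^v\le1+(B-1)v$ on $[0,1]$, the total weight grows by a factor of at most $1+4\varepsilon(B-1)/(\Gamma\eta)$ per round. It starts at $|\mathcal V|\le|\mathcal M|$ and ends at no less than $W_{T+1}(M^\star)$. Taking logarithms,
$$\ln B\cdot\sum_{t=1}^T\min\Bigl\{1,\frac{p_t(M^\star)}\eta\Bigr\}\le\ln|\mathcal M|+\frac{4\varepsilon T(B-1)}{\Gamma\eta}. \tag{3}$$

**Case (a).** The right side of (3) is strictly less than $\ln|\mathcal M|+1=(k+1)\ln B$. So at most $k$ rounds have $p_t(M^\star)\ge\varepsilon$. In every other round, (2) gives $q(\pi_t)\le5\varepsilon$, and Lemma 4 gives $\Delta(\pi_t)\le(5+\sqrt{40})\varepsilon<12\varepsilon$.

**Case (b).** Inequality (3) gives $\sum_tp_t(M^\star)\le\ln|\mathcal M|+4\varepsilon T\le5\varepsilon T$. By (2), the average of $q(\pi_t)$ is at most $9\varepsilon$. Lemma 4 and Jensen's inequality bound the average of $\Delta(\pi_t)$ by $(9+\sqrt{72})\varepsilon<18\varepsilon$. $\square$

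## Appendix C: Proof of Theorem 2

For $g$ with values in $[0,1]$, the triangle inequality in $L^2$ gives $|\sqrt{\lambda(g)}-\sqrt{\mu(g)}|\le\sqrt2\,d_{\mathsf H}(\lambda,\mu)$. Hence
$$\lambda(g)\le2\mu(g)+\frac\theta{4R},\qquad\mu(g)\le2\lambda(g)+\frac\theta{4R}. \tag{4}$$
A *leader* for $(X,S)$ is a model that attains $\Psi(X,S)$. Scores are integers, so adding one point or one trajectory raises $\Psi$ by one if some leader flags it, and leaves $\Psi$ unchanged otherwise.

**Step 1: Every model flags few decoys.** Let $Z_M$ be the number of decoys flagged by $M$. It is Poisson with mean $n\lambda(u_M)$. By Lemma 3 and (4), this mean is at most $\kappa:=n\theta/(2R)=3(k+1)/(2R)$. Since $(z-k)_+\le\binom z{k+1}$ for integers $z\ge0$,
$$D:=\mathbb E\max_{M\in\mathcal V}Z_M\le k+|\mathcal M|\frac{\kappa^{k+1}}{(k+1)!}\le k+|\mathcal M|\Bigl(\frac{3\mathrm e}{2R}\Bigr)^{k+1}\le k+\varepsilon .$$

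**Step 2: Alarms are rare on the data.** Fix $X=X_{t-1}$. The Mecke formula [22, Theorem 4.1] states that a Poisson process $S$ with intensity $\nu$ satisfies
$$\mathbb E\sum_{z\in S}F(S\setminus\{z\},z)=\int\mathbb E\,F(S,z)\,d\nu(z)$$
for measurable $F\ge0$. Applying it to the alarm indicator gives
$$n\lambda(g_t)=\mathbb E\,\#\bigl\{z\in S:\Psi(X,S)>\Psi(X,S\setminus\{z\})\bigr\}.$$
Every point counted on the right is flagged by every leader for $(X,S)$. The count is therefore at most $\max_MZ_M$, so $\lambda(g_t)\le D/n\le\theta/3$. By (4), $\mu(g_t)\le\theta$. Lemma 3 now shows that $\Pi_C$ is feasible in every round, and hence so is each $\pi_t$.

**Step 3: The true model flags few rollouts.** Let $\Phi_t=\mathbb E_S\Psi(X_t,S)$ and $I_t=\Phi_t-\Phi_{t-1}\in[0,1]$. Let $Y_t$ indicate that $M^\star$ flags the stored rollout $\tau_t$. Since $\Phi_0=D$ and $M^\star\in\mathcal V$,
$$\sum_tY_t\le\Phi_T=D+\sum_tI_t. \tag{5}$$

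Write $\mathbb E_t$ for expectation given $\pi_t$ and everything before it. Then $\mathbb E_tY_t=q(\pi_t)$. A union bound over the steps of $\tau_t$ gives
$$I_t\le\min\Bigl\{1,\sum_h\Pr\nolimits_S\bigl(\text{some leader for }(X_{t-1},S)\text{ flags }(x_h,\xi_h)\bigr)\Bigr\}.$$
The $h$-th term has mean $g_t(x_h)$ over $\xi_h$. Jensen's inequality and (1) give $\mathbb E_tI_t\le2O_{g_t}(\pi_t)\le4\varepsilon$.

**Part (a).** Taking expectations in (5) gives $\mathbb E\frac1T\sum_tq(\pi_t)\le k/T+5\varepsilon$. Lemma 4 and Jensen's inequality yield the claim.

**Part (b).** If $U_t\in[0,1]$ is adapted with conditional means $m_t$, then $\exp(\sum U_t-2\sum m_t)$ and $\exp(\frac12\sum m_t-\sum U_t)$ are supermartingales. By Markov's inequality, with probability at least $1-2\delta$,
$$\sum_tI_t\le8\varepsilon T+\ln\tfrac1\delta,\qquad\sum_tq(\pi_t)\le2\sum_tY_t+2\ln\tfrac1\delta .$$
With (5), this gives $\sum_tq(\pi_t)\le2D+16\varepsilon T+4\ln(1/\delta)\le20\varepsilon T$. Lemma 4 and Jensen's inequality bound the average error by $(20+\sqrt{160})\varepsilon<33\varepsilon$. $\square$

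**Dominating samplers.** Suppose only that $\mu\le\Lambda\lambda$, and draw $\mathrm{Poisson}(\Lambda n)$ decoys. They split into a Poisson process with $x$-intensity $n\mu$ and an independent remainder. Steps 1 and 2, applied to the first part with the remainder fixed, give $\mu(g_t)\le\theta/3$. Step 3 holds with $\Phi_0\le\Lambda n$ in place of $D$. So part (b) holds with the same $N$ once $T\ge(\Lambda n+2\ln(1/\delta))/\varepsilon$.

## Appendix D: Proof of Theorem 3

**The instance.** A state is $(h,s)$ with $s\in\{0,1\}^p$, and the initial string $s_1$ is uniform. At step $h\le p$, the action $a\in\{0,1\}$ overwrites bit $h$. At step $p+1$ the action has no effect, and the model $M_E$ charges cost $\mathbb I\{s\in E\}$. The class consists of all $M_E$ with $|E|\le k$. The clinician tosses fair coins, so $\mu$ is uniform.

Let $\pi^{[v]}$ play the string $v$, and let $\pi^{\oplus v}$ play the string $s_1\oplus v$. Both toss a coin at the last step. We use three facts.

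1. Under $\pi^{\oplus v}$ the string is uniform at every step, so this policy is $2$-covered.
2. For nonempty $Y\subseteq\{0,1\}^p$, the uniform mixture of $\{\pi^{[v]}:v\in Y\}$ has trajectory density at most $K/|Y|$ relative to the clinician. It is therefore $(K/|Y|)$-covered. Taking $Y=E^c$ shows that $\Pi_2\ne\emptyset$ in every model.
3. Every patient-wise $F$ satisfies $\sum_vF(\pi^{[v]})=\sum_vF(\pi^{\oplus v})$. Indeed, given $s_1$, the policy $\pi^{\oplus v}$ acts as $\pi^{[s_1\oplus v]}$ in any model, and $v\mapsto s_1\oplus v$ is a bijection.

Give the optimizer independent uniform targets $v_1,\dots,v_T$. We first study the *null run*, in which the true model is $M_\emptyset$ and every policy has cost zero. Let $\alpha_t$ be the probability that $\pi_t$ ends at $v_t$. In each case we construct an admissible optimizer with
$$\mathbb E\sum_t\omega_t\alpha_t\ge\gamma. \tag{6}$$
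Whenever the rule given below does not apply, the optimizer returns a feasible policy, if there is one, by a fixed rule that ignores the targets.

**Case (a).** In round $t$, with constraints $F_i\le b_i$, define the polytope
$$\mathcal W_t=\Bigl\{w\ge0:\ \sum_vw(v)=1,\ \ \sum_vw(v)F_i(\pi^{[v]})\le b_i\ \ \forall i\Bigr\}.$$
By convexity, each $w\in\mathcal W_t$ gives a feasible mixture $\sum_vw(v)\pi^{[v]}$. A vertex $w$ of $\mathcal W_t$ has at most $J+1$ nonzero entries, so $\sum_vw(v)^2\ge1/(J+1)$.

If the uniform vector lies in $\mathcal W_t$, write it by a fixed rule as a convex combination $\sum_w\beta_ww$ of vertices. The optimizer selects the vertex $w$ with probability $K\beta_ww(v_t)$; these probabilities sum to one. It returns the mixture given by the selected vertex $w_t$.

Given the past, the event $\{v_t=v,\ w_t=w\}$ has probability $\beta_ww(v)$. The rest of the null run depends on $v_t$ only through $w_t$. So, given the data, the scheme's coins and all the answers, $v_t$ has law $w_t$. The conditional mean of $\alpha_t=w_t(v_t)$ is thus at least $1/(J+1)$.

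By facts 1 and 3 and completeness, the uniform vector lies in every $\mathcal W_t$ with probability at least $1-\delta$. This event and the weights $\omega_t$ are determined by the variables on which we conditioned. This proves (6).

**Case (b).** The optimizer returns $\pi^{[v_t]}$ whenever it is feasible. Consider a linear constraint that admits all $C$-covered policies. Fewer than $K/C$ of the policies $\pi^{[v]}$ violate it, since otherwise their uniform mixture would violate it and be $C$-covered by fact 2.

The target $v_t$ is independent of the constraints of round $t$. By completeness and a union bound, with probability at least $1-\delta-JT/C$ we have $\alpha_t=1$ in every round. This proves (6).

**Planting the harmful set.** Draw a uniform $k$-element subset $I\subseteq\{1,\dots,T\}$ independently of the null run, and put $E=\{v_t:t\in I\}$. Let $\mathcal F$ be the event that no data point has state $(p+1,v_t)$ for any $t$. Then $\Pr(\mathcal F^c)\le NT/(HK)$.

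Couple the run under $M_E$ with the null run by using the same data inputs, targets and coins. On $\mathcal F$ the two datasets are identical, and so are the runs. Hence
$$\mathbb E\,V^{\bar\pi}_{c,M_E}\ge\mathbb E\Bigl[\mathbb I_{\mathcal F}\sum_{t\in I}\omega_t\alpha_t\Bigr]=\frac kT\,\mathbb E\Bigl[\mathbb I_{\mathcal F}\sum_t\omega_t\alpha_t\Bigr]\ge\frac kT\Bigl(\gamma-\frac{NT}{HK}\Bigr),$$
where $\omega_t$ and $\alpha_t$ refer to the null run. Some fixed choice of the targets and of $I$ attains this bound. That choice specifies the optimizer and the true model. $\square$

## Appendix E: Proofs of the Corollaries and Proposition 1

**Corollary 1.** Feasibility gives $V^{\pi_t}_{c_j,M^\star}\le\bar c_j+\varepsilon+\Delta(\pi_t)$. Since $\Delta(\pi^\star)\le\varepsilon$, we also have $V^{\pi_t}_{r,M^\star}\ge V^{\pi^\star}_{r,M^\star}-\varepsilon_{\mathsf r}-\varepsilon-\Delta(\pi_t)$. The values of $\bar\pi$ are the averages over $t$, so Theorems 1 and 2 give the claims. $\square$

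**Corollary 2.** For the upper bound, let $k=\lfloor1/a\rfloor$, so that $1/(k+1)<a$. For large $m$, Theorem 1(a) applies with $\varepsilon=1/\ln m$. The expected cost is at most $\min\{1,\ k/T+13\varepsilon+\delta\}$.

For the lower bound, let $k=\min\{T,\lfloor1/a\rfloor\}$. We may assume $k\ge1$, and then $a<1/k$. Take the largest $K=2^p$ with $(K+1)^k\le m$. Then $K=\Theta(m^{1/k})$ and $p+1\le C+1$. Both $NT/(HK)$ and $2T/C$ tend to zero, so Theorem 3(b) gives cost at least $k/T-o(1)$. $\square$

**Proposition 1.** Index the models by $\sigma\in\{0,1\}^d$. The first state $i$ is uniform on $\{1,\dots,d\}$. Action $\sigma_i$ pays $\mathrm{Bernoulli}(\frac12+2\varepsilon)$, action $1-\sigma_i$ pays $\mathrm{Bernoulli}(\frac12-2\varepsilon)$, and a third action pays zero. The remaining steps are spent in an absorbing state without reward.

At the first step, the clinician plays each of $0$ and $1$ with probability $1/C$. In all other cases the clinician plays the third action. The optimal policy that plays $\sigma_i$ and then the third action is $C$-covered.

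Flipping $\sigma_i$ changes the law of the dataset by at most $N\cdot\frac2{HCd}\cdot64\varepsilon^2\le\frac12$ in KL divergence. By Pinsker's inequality, the total variation distance is at most $\frac12$. For uniform $\sigma$, any learned policy therefore fails to play $\sigma_i$ in state $i$ with probability at least $\frac14$. Each failure loses at least $4\varepsilon$. $\square$

## Appendix F: Limitations

We assume a finite realizable class and independent transitions, and we report no experiments. The exponent of $|\mathcal M|$ is exact, but we do not claim that the polynomial factors in Theorem 1(a) are optimal.

The reweighted guardian uses exact simulator expectations. The decoy guardian is efficient only relative to the fitting oracle, which can be hard for particular classes, and we have not shown that its sampler is necessary.

Theorem 3 concerns complete schemes with patient-wise constraints. It does not cover constraints that couple patients, such as divergences between occupancy measures or a supremum over a confidence set.
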